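# Maximum Closure with Real Weights in Time Almost Linear in the Number of Nodes, Given a Neighbor Oracle

Claude

*Autonomous unpublished manuscript*

We present a deterministic, strongly polynomial algorithm for the maximum-closure problem, or minimum cut in closure graphs, that does not read the list of arcs. It uses a *neighbor oracle*, which stores changing sets of nodes and finds an immediate successor or predecessor of a given node in a given set. For $n$ nodes with arbitrary real weights, the algorithm makes $n^{1+o(1)}$ oracle operations and takes $n^{1+o(1)}$ further time, regardless of the number of arcs $m$. The weights take part in only $O(n\log^2 n)$ additions, subtractions and comparisons. For an explicitly listed graph, the time is $(n+m)^{1+o(1)}$, in place of Hochbaum's $O(mn\log n)$. For open-pit mining with circular slope cones of one fixed angle, the expected time is $n^{1+o(1)}$ on a real RAM, although $m$ can be quadratic in $n$. The algorithm finds the cut and the maximum-flow value, but not the flows on the arcs.

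**Keywords:** open-pit mining; maximum-closure; minimum-cut; strongly polynomial algorithms; implicit graphs

## 1. INTRODUCTION

This paper gives a maximum-closure algorithm whose operation count depends on neither the sizes of the weights nor the number of arcs. A set of nodes is *closed* if no arc leaves it.

**Problem Name:** *Maximum-closure Problem*
**Instance:** *A directed graph $G=(V,A)$ and a real weight $b_v$ for each node.*
**Optimization Problem:** *Find a closed set $S$ that maximizes $b(S)=\sum_{v\in S}b_v$.*

The problem is equivalent to minimum cut in a closure graph [19]. Hochbaum [12] showed that a variant of the algorithm of Lerchs and Grossmann (LG) [16] solves it in time $O(mn\log n)$.

In open-pit mining, the application that motivated both papers, the arcs are not part of the data. The data are the positions and values of the blocks and a slope requirement, and an arc joins each block to every block in the cone above it. Two layers of blocks and a shallow slope already give a quadratic number of arcs, none implied by the others. Even an algorithm linear in $m$ is therefore slow in terms of the size of the data.

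The LG algorithm consults the arcs in only one way: it asks for an arc from a strong node to a weak node. We take this kind of access as our model.

**Definition.** *A **neighbor oracle** for $G$ maintains any number of subsets of $V$, initially empty. An operation inserts a node into a set, deletes a node from a set, or makes a query. A query specifies a set $X$, a node $u\notin X$ and a direction. It returns some $v\in X$ with $(u,v)\in A$ (or with $(v,u)\in A$), or reports that there is none.*

Our main result, Theorem 1 in Section 6, is that $n^{1+o(1)}$ oracle operations and $n^{1+o(1)}$ further time suffice, deterministically and for all real weights. Since every weight must be read, the time is optimal up to the factor $n^{o(1)}$. That factor is large, and we make no claim of practical efficiency.

Section 2 lists the tools we use, and Section 3 reviews earlier work. Sections 4 and 5 describe the algorithm, and Section 6 proves its correctness and complexity. Section 7 treats explicit graphs, slope cones, and sensitivity analysis for given values of a monotone parameter.

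## 2. PRELIMINARIES

### 2.1. Notation

We add to $V$ two *poles* $s$ and $t$ of weight 0, together with all arcs $(v,s)$ and $(t,v)$. Only closed sets that contain $s$ and omit $t$ are considered. The oracle extends trivially to the new arcs. We let $n=|V|$ and assume that $n$ is larger than a suitable constant. Logarithms are to base 2.

Every undirected edge $e=(u,v)$ has a reference direction and a length $\ell_e$. For a node vector $y$, let $\nabla_e y=y_v-y_u$. For a flow $f$, which may have either sign, let $\|f\|=\sum_e\ell_e|f_e|$. A flow *routes* a demand $r$ if its net inflow at every node $v$ is $r_v$. The least value of $\|f\|$ over flows that route $r$ in a graph $H$ is denoted by $\mathrm{opt}(r,H)$.

### 2.2. Tools

We use the following deterministic results. They hold with a common factor $\gamma=n^{o(1)}$ for graphs with at most $n^3$ edges and polynomially bounded numerical data. The dynamic structures allow edge insertions and deletions and take amortized time $\gamma$ per operation. We start them on the empty graph and rebuild them whenever the number of updates doubles.

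**(T1) Minimum-ratio cycles** [7, Section 3]. Edges have lengths and updatable gradients $\bar g_e$, and parameters $\alpha,\eta>0$ are fixed. The structure maintains a flow. A call either certifies that $\bar g\cdot f\ge-\alpha\|f\|$ for every circulation $f$, or adds a circulation $f$ with $\|f\|\le\eta$ and $\bar g\cdot f\le-\alpha\eta/\gamma$. An edge is reported, with its flow, whenever that flow has changed by $\eta/\ell_e$ since its last report.

**(T2) A forest that preserves distances** [7, Sections 4 and 6]. For a graph $H$, one can explicitly maintain a forest $F$ on copies of the nodes of $H$ with these properties:

- An edge of $F$ is a copy of an edge of $H$, or has length 0 and joins two copies of the same node.
- Each edge has at most $\gamma$ copies, and each node has at most $\gamma$ *marked* copies.
- Any two nodes at distance $\delta$ have marked copies at distance at most $\gamma\delta$ in $F$.

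The dynamic neighborhood cover of [7] provides this for one distance range in a graph of constant degree. We take the union over $O(\log n)$ ranges, after replacing each node by a path of negligible length. The marked copies are those of the first vertex of that path.

**(T3) Distances** [15, Theorems 1.2 and 4.1]. A query returns an estimate between the true distance and $\gamma$ times that distance. A path no longer than the estimate can be listed in time $\gamma$ per edge.

**(T4) Expander decomposition** [9]. The nodes of a simple graph can be partitioned, in time $\gamma$ per edge, so that at most half of the edges join different parts. Within the subgraph induced by a part, every cut has at least $1/\gamma$ times as many edges as the smaller of the two degree sums of its sides.

**(T5) Minimum-cost flow** [4]. An integral optimum for integral data can be found in time $\gamma$ per edge.

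We also use dynamic trees [20]. They add flow along a forest path and report the edges on which the accumulated change has reached $\eta/\ell_e$ [8, Lemma 3.3].

### 2.3. Parameters

Take $\gamma\ge\log^2 n$ to be a power of 2. Let $L=\lceil(\log n/\log\gamma)^{1/4}\rceil$, and let $\mu$ be the least power of 2 with $\mu^L>n^2$. Then $L\to\infty$ and $\mu=n^{o(1)}$. Also, for every constant $c$ and all large $n$,

$$\gamma^{cL^2}\le\mu. \tag{1}$$

Set

$$K=\gamma^3,\qquad \rho_j=j(j+7)/2,\qquad \Lambda=K^{\rho_L},\qquad \Gamma=2^{15}\mu,\qquad \Theta=\Lambda\gamma^{2L},$$

$$\alpha=\frac1{8\Theta},\qquad \kappa=\frac{\alpha}{4\gamma},\qquad \eta=\frac{\kappa}{\mu^2},\qquad I=\lceil3\log n\rceil,\qquad \Delta_i=2^{-i}.$$

The numbers $K,\Lambda,\Gamma,\Theta,1/\alpha,1/\kappa,1/\eta$ are all $n^{o(1)}$. By (1), $\Lambda^2\le\mu$.

## 3. LITERATURE REVIEW

### 3.1. Explicit Graphs

The best published strongly polynomial bounds known to us for maximum closure are $O(mn)$ [14, 18] and $n^{\omega+o(1)}$, where $\omega$ is the matrix multiplication exponent. The latter is due to Dadush, Orlin, Sidford and Végh [10].

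For polynomially bounded integer weights, the problem is solvable in time $m^{1+o(1)}$ [4, 8]. Wice [21] recently obtained expected time $m\log^{O(1)}n$ in this case. On explicit graphs with such weights, his bound is better than ours.

### 3.2. Implicit Graphs

Efrat, Itai and Katz [11] used neighbor queries to find geometric bipartite matchings in about $n^{3/2}$ operations. Cabello, Cheng, Cheong and Knauer [6] compress geometric graphs by covering them with bicliques. For points and congruent disks, which is the relation between two layers of blocks, this gives time $n^{4/3+\epsilon}$ with polynomially bounded integer data. Their bound for real data is at least quadratic.

Blikstad et al. [3] showed by a cutting-plane method that $n\log^{O(1)}n$ edge-detection queries suffice for bipartite matching. That result does not give a comparable bound on the running time or on the changes to the queried sets.

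### 3.3. Borrowed Ideas

Merging nodes joined by large residual capacity, and transferring capacity from a path to a shortcut, come from Orlin [18] and are developed in [10]. Descent along minimum-ratio cycles is from [8], and it is combined with contraction in [7]. We also use greedy spanners [1], arranged in layers as in [17], orientations of small outdegree [5], and stars in place of expanders, as in [2].

The contribution here is a potential, evaluated at the unknown optimal closure, that pays for discovering arcs, for updating the oracle's sets, and for processing the weights.

## 4. THE ALGORITHM

### 4.1. Overview

The algorithm maintains a sparse undirected network $H$ on $V$ and some auxiliary nodes. The edges of $H$ carry capacity, and the total capacity across the optimal cut stays below $n^2$. An edge of larger capacity therefore has both ends on the same side, which allows nodes to be merged.

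The flows in $H$ determine approximate node prices $y$. If an arc $(u,v)$ comes close to violating $y_u\le y_v$, it is used to build more capacity. If no arc does, the prices are feasible, and the weights give a direction that lowers the potential.

The main difficulty is that one change in $H$ can shift the prices of many nodes. We therefore store prices only relative to nearby hubs. A hub that serves many nodes is held by heavy edges, whose movement pays for updating those nodes.

### 4.2. Ties, Links and the Potential

Fix a maximum closure and let $y^*$ be its 0–1 indicator vector. This vector appears only in the analysis. Each auxiliary node is also assigned a value $y^*\in\{0,1\}$ when it is created. The network $H$ has two kinds of edges.

A **tie** has length $\ell_0=2^{-\lceil8\log n\rceil}$ and a fixed gradient $g_e$. The tie $(t,s)$ has gradient 1. All other ties have gradient 0 and form a forest on $V$, whose components are called *groups*. A group is *free* if it contains no pole.

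A **link** has a fixed weight $w_e\ge1/\mu$, a fixed length $\ell_e$, and *width* $d_e=w_e/\ell_e$. It also has a flow $z_e$ and a *wear* $h_e$, both initially 0. Its gradient is $g_e=100\,\ell_ez_e/d_e$. To *push* a flow is to add it to $z$. The potential is

$$\Pi=\sum_{\text{links }e}\Big[(d_e-h_e)\,|\nabla_ey^*|-z_e\nabla_ey^*+w_e\Big(50\frac{z_e^2}{d_e^2}+8\frac{h_e}{d_e}-1\Big)\Big].$$

Let $W$ be the total weight of the present links, and let $Y$ be the total weight of all links created so far.

Flows are stored implicitly. Section 5.3 shows that the algorithm knows each $z_e$ to within $\gamma^2\eta/\ell_e$, which is at most $\kappa d_e/1000$. It keeps a *recorded* flow $\bar z_e$. Whenever the known value differs from $\bar z_e$ by more than $\kappa d_e/200$, it is rounded to the nearest multiple of $\kappa d_e/1024$ and recorded.

Let $\bar g_e=100\,\ell_e\bar z_e/d_e$ on links and $\bar g_e=g_e$ on ties. These are the gradients given to (T1). They satisfy

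$$|g_e-\bar g_e|\le\kappa\ell_e, \tag{2}$$

and $z_e$ moves by at least $\kappa d_e/400$ between two recordings.

A link is removed as soon as $|\bar z_e|\ge d_e/4$ or $h_e\ge d_e/4$. No step will change $z_e$ or $h_e$ by more than $d_e/100$, so $|z_e|,h_e\le d_e/3$ at all times.

**Lemma 1.** *Suppose that $\nabla_ey^*=g_e$ for every tie $e$.*

*(i) Pushing $f$ changes $\Pi$ by $\sum_ef_e(g_e-\nabla_ey^*)+50\sum_{\text{links}}(\ell_ef_e)^2/w_e$.*

*(ii) Adding $\delta$ to $h_e$ changes $\Pi$ by $\delta(8\ell_e-|\nabla_ey^*|)$.*

*(iii) Creating a link $e$ changes $\Pi$ by $d_e|\nabla_ey^*|-w_e$.*

*(iv) Removing a link does not increase $\Pi$, and $\Pi\ge\frac13\sum_{\text{links}}d_e|\nabla_ey^*|-W$.*

**Proof.** Parts (i)–(iii) follow by expanding the definition. In (i), ties contribute zero. For (iv), the first two terms of a summand add up to at least $d_e|\nabla_ey^*|/3$. The last term is at least $-w_e$. At removal it is nonnegative, because then $|z_e|\ge d_e/5$ or $h_e\ge d_e/4$. ■

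To *lay* a link of weight $w$ and width $d$ along some paths between its ends is to create it and to distribute wear $d$ evenly among the paths. Each link of a path receives that path's share. Suppose that each path has length at most $1/16$ of the length of the new link. Then (ii), (iii) and the triangle inequality for $y^*$ show that $\Pi$ decreases by at least $w/2$.

### 4.3. Hubs and Frames

Links belong to *scales* $0,\dots,I$. At scale 0, every node $v\ne t$ has a link to $t$ of weight 1 and length 2. This link is recreated whenever it is removed. By Lemma 1(iii), each creation lowers $\Pi$ by at least $1/2$.

Each scale $i\ge1$ has its own copy of the following structure. There are *hubs* at levels $j=0,1,\dots$. The hubs of level 0 are the nodes of $V$, and all other hubs are auxiliary nodes. The links of level $j$ are as follows.

| Link | Joins | Weight | Length |
|---|---|---|---|
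| home link ($j\ge1$) | a node of $V$ and a level-$j$ hub | $1$ | $K^{\rho_j}\Delta_i$ |
| tier-$\sigma$ link ($-1\le\sigma\le j$) | two level-$j$ hubs | $\mu^\sigma$ | $K^{\rho_j+\sigma+2}\Delta_i$ |
| spoke | a level-$j$ hub and the center of a star | $\Gamma\mu^j$ | $K^{\rho_j+j+3}\Delta_i$ |

Since $\rho_{j+1}=\rho_j+j+4$, the lengths increase by a factor $K$ along the sequence of link types. Below level $L$, all lengths are at most $\Lambda\Delta_i$.

**Tiers.** Each tier $\sigma<j$ is divided into $\mu$ *layers*. The links of tier $j$ are called *trunks*. They form a simple graph, oriented so that every outdegree is at most $\Gamma$.

**Stars.** A hub has at most one spoke. The center of a star is a hub of level $j+1$, and it is the star's first *current hub*. When a current hub has received $60\Gamma\mu^{j+1}$ home links in total, a new level-$(j+1)$ hub becomes current. The new hub is assigned the same value of $y^*$ as the center.

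**Homes.** A node has at most one home link per level, and the other end of this link is its *home* at that level. At level 0, a node is its own home. The *class* of a node is the largest $j$ such that it has homes at all levels up to $j$.

**Nearness.** We apply (T3), with unit lengths, to each layer. We also apply it to each trunk graph, augmented by an extra node adjacent to all hubs that have a spoke. Two nodes are *near* if the estimate is at most $5\gamma\log n$. Near nodes are joined by a known path of at most $\gamma^2$ edges. Nodes that are not near are more than $5\log n$ edges apart. A hub is *anchored* if it is near the extra node.

**Frames.** Let $u\in V$, let $j$ be at most the class of $u$, and let $x$ be its level-$j$ home. Then $u$ belongs to the *frame* of $x$, and to the frame of every hub $x'$ with a trunk $x\to x'$. At scale 0 there is one frame, that of $t$, which contains all of $V$.

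A member $u$ of a frame is joined to the frame's hub by at most two links. Its *coordinate* $\xi_u$ is the signed sum of $\bar g$ along this path, from the hub to $u$. Thus two members of a frame of scale $i-1$ are joined by a *frame path* with the following property:

$$\text{it has at most 4 links, each of weight at least 1, and length at most }8\Lambda\Delta_i. \tag{3}$$

**Definition.** *Nodes $u,v$ are **covered** at scale $i\le I$ if, at the level equal to the smaller of their classes, their homes coincide or are joined by a trunk. They are covered at scale $I+1$ if they lie in the same group.*

Nodes covered at a scale $i\le I$ share a frame of that scale.

**Definition.** *An arc $(u,v)$ is **active** at scale $i$, where $1\le i\le I+1$, if $u,v$ are not covered at scale $i$ and share a frame of scale $i-1$ in which $\lfloor\xi_v/\Delta_i\rfloor\le\lfloor\xi_u/\Delta_i\rfloor+2$.*

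### 4.4. Processing an Active Arc

An active arc $(u,v)$ at scale $I+1$ causes a **merger**: a tie is added between $u$ and $v$.

At a scale $i\le I$, let $j$ be the smaller of the two classes, and let $u'$ be an endpoint of class $j$. Let $x$ be the level-$j$ home of $u'$, and let $x'$ be that of the other endpoint. These hubs are distinct and are not joined by a trunk. The first applicable rule below is executed.

**Rule 1 ($x$ is anchored).** Follow the home link from $u'$ to $x$, if $j\ge1$. Continue along the known path of trunks to a hub with a spoke, and then along that spoke. Along this path, lay a level-$(j+1)$ home link from $u'$ to the current hub of the star.

**Rule 2 ($x$ has outdegree $\Gamma$).** Let $U_0=\{x\}$. Obtain $U_{p+1}$ from $U_p$ by adding the out-neighbors of $U_p$ whose outdegree is at least $\Gamma-p-1$. Stop at the first $p$ with $|U_{p+1}|\le2|U_p|$. Let $U=U_p$, and let $Z$ be the set of out-neighbors of $U$ outside $U_{p+1}$.

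(a) If $|Z|\ge|U|$, choose one trunk from $U$ to each node of $Z$. Among these, choose at least $|U|/\Gamma$ with distinct tails and reverse them.

(b) Otherwise, apply (T4) to the graph formed by the trunks with tails in $U$. Call a hub *rich* if it is the tail of at least $\Gamma/8$ edges of this graph inside its own part. For each part $X$ with at least $|X|/48$ rich hubs, create a star with a spoke to each of these hubs. Add wear $8\gamma d/\Gamma$ to each edge inside $X$, where $d$ is the width of a spoke.

**Rule 3 (otherwise).** Let $\sigma<j$ be the largest tier in which $x$ and $x'$ are near in all $\mu$ layers.

(a) If $\sigma$ exists, lay a link of tier $\sigma+1$ between $x$ and $x'$ along the $\mu$ known paths, one from each layer.

(b) If $\sigma$ does not exist, create a link of tier $-1$ between $x$ and $x'$, and let $d$ be its width. Push $d$ units from $u$ to $v$ along the frame path on which the arc is active. If $j\ge1$, add wear $d$ to the level-$j$ home links of $u$ and $v$.

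A new trunk is oriented $x\to x'$. A new link of a lower tier is placed in a layer where $x$ and $x'$ are not near. Such a layer exists by the choice of $\sigma$.

### 4.5. The Description of the Algorithm

Let $B=\sum|b(Q)|$, where the sum is over the free groups $Q$.

> **Procedure closure**
> Create the tie $(t,s)$ and the links of scale 0.
> **While** $B>0$ **do**
> &emsp;Call (T1). If it adds a circulation, this is a *cycle step*.
> &emsp;Otherwise, if there is an active arc, process it.
> &emsp;Otherwise, call **advance** (Section 5.3).
> &emsp;Update the recorded flows, remove the links due for removal, and restore scale 0.
> **end**
> Return the nodes reachable from $s$ by following arcs and moving within groups.

Call the state **sound** if $\nabla_ey^*=g_e$ for every tie, $Y\le n^2$, and there is no hub of level $L$. Lemmas 2–6 assume that the state was sound before every step under consideration. Lemma 7 shows that it always is.

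**Lemma 2.** *Each application of Rules 1–3 lowers $\Pi$ by at least half the weight of the links it creates. It changes no $z_e$ or $h_e$ by more than $d_e/100$. Rule 2(b) creates at least $|U|/16$ spokes, and each new star has at least $\Gamma/384$ spokes.*

**Proof.** Let $w,\ell,d$ be the weight, length and width of a new link.

In Rule 1, the path has length at most $3\ell/K$, and its end has the same value of $y^*$ as the current hub. In Rule 3(a), the paths have length at most $\gamma^2\ell/K=\ell/\gamma$. In both cases $\Pi$ falls by at least $w/2$, and each link used receives wear at most $1/K$ of its width.

In Rule 3(b), $w=1/\mu$ and $\ell\ge K\Delta_i$. By (2), (3) and the definition of an active arc, the sum of $g$ along the frame path is at most $3\Delta_i+8\kappa\Lambda\Delta_i\le4\Delta_i$. The pushed flow has norm at most $8\Lambda/(K\mu)$. Since $(u,v)$ is an arc, $y_v^*-y_u^*=|y_v^*-y_u^*|$. By Lemma 1(i), the push changes $\Pi$ by at most

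$$-d\,|y_v^*-y_u^*|+\frac{4w}{K}+\frac{3200\Lambda^2}{K^2\mu}\,w .$$

The wear contributes at most $16w/K$, less $d\,|\nabla y^*|$ for each of the two home links. By the triangle inequality, the negative terms offset the term $d\,|y_x^*-y_{x'}^*|$ of the new link. As $\Lambda^2\le\mu$, the net change is at most $-w/2$. The changes in flow and wear are at most $1/100$ of the respective widths.

Rule 2(a) does not affect $\Pi$. Consider Rule 2(b). Every hub above level 0 is created after links of weight at least 1 that are specific to it, so a level has at most $n^2$ hubs. Hence $p\le2\log n$, and every hub of $U$ has outdegree at least $\Gamma/2$. The decomposed graph thus has at least $\Gamma|U|/2$ edges and at most $3|U|$ nodes. All these nodes are within $2\log n+1$ edges of $x$. Since $x$ is not anchored, none of them has a spoke.

At least $\Gamma|U|/4$ edges lie inside parts, so there are at least $|U|/8$ rich hubs. Fewer than $3|U|/48$ of them lie in parts that receive no star. A part containing a rich hub has at least $\Gamma/8$ nodes, because the graph is simple. This proves both counts.

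Consider a star on a part $X$ with $k$ rich hubs. The vector $y^*$ splits $X$ into two sides. Assign to the center the value of the side with the larger degree sum. If $k'$ rich hubs lie on the other side, then (T4) shows that at least $k'\Gamma/(8\gamma)$ edges of $X$ cross the split. The wear on these edges contributes at most $-k'd$, which offsets the terms $d\,|\nabla y^*|$ of the spokes.

The part has at most $\Gamma|X|\le48\Gamma k$ edges, each of length $\ell/K$. The remaining contribution of the wear is therefore at most

$$48\Gamma k\cdot\frac{8\gamma d}{\Gamma}\cdot\frac{8\ell}{K}\le\frac{kw}{2}.$$

Each trunk receives wear at most $8\gamma/K$ of its width. ■

**Lemma 3.** *$W\le Y/20+4I\Gamma n$. If a hub of level $j\ge1$ exists, then $Y\ge\mu^j$.*

**Proof.** Fix a scale and a level $j$, and let $N$ be the number of hubs created there.

A link enters a layer only if its ends are more than $5\log n$ edges apart in that layer, so no layer has a cycle of length at most $5\log n$. A graph with $N$ nodes and more than $2N$ edges has a subgraph of minimum degree 3, and hence a cycle of length at most $2\log N+3$. Thus each layer has at most $2N$ links, and all the layers together weigh at most $4N\mu^j$.

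The trunks and the spokes each weigh at most $\Gamma N\mu^j$. The total is at most $3\Gamma\mu^j$ per hub.

A hub of level $j\ge1$ arises in one of two ways. It may be the center of a new star, whose spokes weigh at least $\Gamma^2\mu^{j-1}/384\ge60\Gamma\mu^j$. Or it may succeed a hub that received $60\Gamma\mu^j$ home links. Distinct hubs are charged to distinct links. This proves the second claim, and shows that the hubs above level 0 account for at most $Y/20$.

Level 0 accounts for at most $3I\Gamma n$. The home links and the links of scale 0 account for at most $(IL+1)n\le I\Gamma n$. ■

## 5. ROUTING THE WEIGHTS

### 5.1. Epochs

The calls to **advance** are divided into *epochs*. Let $B_0$ be the value of $B$ at the first call of an epoch. A new epoch begins at the first call with $B<B_0/2$.

At the start of an epoch, choose one node $v$ in each free group $Q$. Let $r_v$ be $n^6b(Q)/B_0$, rounded toward zero. Choose $r_t$ so that the entries of $r$ sum to zero, and set all other entries to zero. The vector $r$ remains fixed during the epoch. Let $k$ be the size of its support.

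At most $2n$ groups ever exist. A group contributes to the support only when $|b(Q)|\le B_0\le n^6|b(Q)|$, which happens in $O(\log n)$ epochs. Every epoch has at least one contributing group. Therefore,

$$\sum_{\text{epochs}}k=O(n\log n). \tag{4}$$

### 5.2. The Weights Give a Descent Direction

**Lemma 4.** *At every call to **advance** there is a vector $y$ such that $|\nabla_ey-\bar g_e|\le\alpha\ell_e$ on all edges, and such that $D=r\cdot(y^*-y)$ satisfies $\mathrm{opt}(r,H)\le34\Lambda D$.*

**Proof.** The certificate of (T1) says that there is no negative cycle when traversing $e$ costs $\alpha\ell_e\pm\bar g_e$, with the sign given by the direction. Shortest-path potentials then give $y$. Normalize it so that $y_t=0$.

Define $\hat y$ on $V$ to be 0 on the group of $t$ and 1 on the group of $s$. On a free group, let it be the value of $y$ at one node of that group. Then $|y_v-\hat y_v|\le n\ell_0$ for all $v\in V$.

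Let $(u,v)$ be an arc between different groups, and let $i-1$ be the largest scale at which $u$ and $v$ share a frame. They are not covered at scale $i$, and the arc is not active. Hence $\xi_v-\xi_u\ge2\Delta_i$ in that frame. By (3), $y_v-y_u\ge2\Delta_i-8\alpha\Lambda\Delta_i\ge\Delta_i$. It follows that

$$\hat y_v-\hat y_u\ \ge\ \Delta_i/2\ \ge\ \max\Big\{\frac{\mathrm{dist}_H(u,v)}{16\Lambda},\ \frac1{8n^3}\Big\}. \tag{5}$$

Applied to the arcs at the poles, this gives $0\le\hat y\le1$.

Let $b'=n^6b/B_0$. Consider the linear program that maximizes $b'\cdot y'$ over the vectors $y'$ that are constant on groups and satisfy $y'_t=0$, $y'_s=1$, and $y'_u\le y'_v$ on arcs. Its constraint matrix is totally unimodular, and $y^*$ is constant on groups, so $y^*$ is optimal. Duality gives values $x_{uv}\ge0$ on the arcs between groups such that the net outflow of $x$ from each free group $Q$ is $b'(Q)$, and

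$$D_0:=b'\cdot(y^*-\hat y)=\sum x_{uv}(\hat y_v-\hat y_u).$$

Since $B\ge B_0/2$, we have $\sum x_{uv}\ge n^6/4$. By (5), $D_0\ge n^3/32$ and $\sum x_{uv}\le8n^3D_0$.

Let $r'$ be the vector $r$ before rounding. The present groups are unions of the groups at the start of the epoch, so $r'\cdot(y^*-\hat y)=D_0$. Rounding changes this quantity by at most $n$. Replacing $\hat y$ by $y$ changes it by at most $2n^7\ell_0\le1$. Hence $D\ge D_0/2$.

To route $r$, send $x_{uv}$ units from $v$ to $u$ along a shortest path of $H$, for each arc. By (5), this costs at most $16\Lambda D_0$. The difference between $r'$ and the demand so routed sums to zero on each free group and on the union of the two pole groups. It can be routed on ties at cost at most $n\ell_0(2n^6+16n^3D_0)$. Finally, $r-r'$ can be routed on the links of scale 0 at cost at most $2n$. The total is at most $17\Lambda D_0\le34\Lambda D$. ▪

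### 5.3. Maintaining a Cheap Route

We cannot afford to route $r$ afresh after each change in $H$. We instead keep flows at $L$ *depths*, each of which repairs the damage to the shallower ones.

**Computing a flow.** Maintain the forest $F$ of (T2) for $H$. Suppose that we are given a demand $r^a$ and a set $E_a$ of removed links. The *terminals* are the nodes in the support of $r^a$ and the ends of the links in $E_a$.

Using dynamic trees, split the subforest that connects the marked copies of the terminals into edge-disjoint paths, called *segments*. There are $O(\gamma)$ segments per terminal. Regard each segment as one edge, identify the marked copies of each terminal, add $E_a$, and route $r^a$ optimally by (T5). This takes time $n^{o(1)}$ per terminal and per link of $E_a$.

The cost of the resulting flow is at most

$$\gamma\cdot\mathrm{opt}(r^a,H\cup E_a). \tag{6}$$

To see this, decompose an optimal flow into paths and cut them at the links of $E_a$. Each piece joins two terminals in $H$, so (T2) applies to it.

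Segments of length zero are discarded. Any other segment is *alive* until one of its edges is deleted from $F$. The links of $E_a$ are never alive. A *change* is the deletion of an edge of $F$ or the removal of a link. Let $J$ be the number of changes so far.

**The depths.** Let $k_a=\lceil k/\mu^a\rceil$ for $0\le a\le L$, so that $k_L=1$. Depth $a\ge1$ holds a demand $r^a$ and a flow $f^a$. Let $C_a$ be the cost of $f^a$ when it was computed. Let $E_a$ be the set of links removed since the last reset of depth $a$.

> **Procedure advance**
> **For** $a=1,\dots,L$ **do**
> &emsp;**If** an epoch has just begun, or $f^{a-1}$ has just been replaced, or $k_a$ changes have occurred since the last reset of depth $a$, **then**
> &emsp;&emsp;{*Reset*} Let $r^a$ be $r$ less the demand routed by the alive segments of the shallower depths. Empty $E_a$ and compute $f^a$.
> &emsp;**Else if** $k_a$ calls have passed since the last computation at depth $a$, **then**
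> &emsp;&emsp;{*Test*} Compute a new flow for $r^a$. If its cost is below $C_a/2$, let it replace $f^a$.
> **end**
> Let $f$ be the total flow on the alive segments, and let $C$ be the sum of their costs.
> Push $\theta f$, where $\theta$ is the power of 2 with $\eta/2<\theta C\le\eta$.

Call an advance *good* if, at the time of the push, $C_a\le2\gamma\,\mathrm{opt}(r^a,H\cup E_a)$ for every $a$. Otherwise call it *bad*.

**Lemma 5.** *The flow $f$ routes $r$. At a good advance, $C\le(3\gamma)^L\mathrm{opt}(r,H)$. The number of bad advances is at most $L\gamma^L(J+O(n\log n))$. The total time for $T$ advances is $n^{o(1)}(T+J+n)$.*

**Proof.** Since $k_L=1$, no change has occurred since the last reset of depth $L$. Hence $f$ routes $r$.

The shallower flows have not been replaced since the last reset of depth $a$. Their segments that were alive at that reset lie in $H\cup E_a$. Therefore,

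$$\mathrm{opt}(r^a,H\cup E_a)\le\mathrm{opt}(r,H)+\sum_{a'<a}C_{a'}. \tag{7}$$

At a good advance, induction on $a$ gives $\mathrm{opt}(r,H)+\sum_{a'\le a}C_{a'}\le(1+2\gamma)^a\,\mathrm{opt}(r,H)$. This proves the bound on $C$.

We always have $\mathrm{opt}(r,H)\le4n^6$, using the links of scale 0. Together with (6) and (7), this gives $C_a\le n^7$ at all times. All demands are thus polynomially bounded integers. A nonzero cost is at least $\ell_0$, so at most $O(\log n)$ flows are used at one depth between two resets.

Let $\Phi_a$ be the sum of $k_a$ over all flows ever used at depth $a$, and let $\Phi_0$ be the sum in (4). A reset is caused by $k_a$ changes, by a new flow at depth $a-1$, or by a new epoch. Hence $\Phi_a\le O(\log n)(J+\Phi_{a-1})$, and so $\Phi_a\le\gamma^a(J+\Phi_0)$.

The graph $H\cup E_a$ only grows between resets. Once depth $a$ violates the condition for a good advance, it continues to do so, and by (6) the next test replaces $f^a$. Each flow at depth $a$ is therefore responsible for at most $k_a$ bad advances. This gives the stated count.

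For the time bound, consider a reset at depth $a\ge2$. The demand $r^a$ is the one routed by the dead part of $f^{a-1}$, together with the shallower segments that died since the last reset of depth $a-1$. Fewer than $k_{a-1}$ changes have occurred since that reset, and each accounts for at most one segment or link per depth. Hence $r^a$ has $O(Lk_{a-1})=O(L\mu k_a)$ nonzero entries. This also holds for $a=1$. Moreover, $|E_a|<k_a$. A computation at depth $a$ thus takes time $n^{o(1)}k_a$. Resets are paid for by $\Phi_a$, and tests by the $k_a$ preceding calls.

The pushes are carried out lazily. We keep the running sum of $\theta$, and a priority queue of the segments. The pending flow of a segment is added to the dynamic trees when this flow times the segment's length reaches $\eta$. It is also added just before the segment dies or is replaced. Labels on forest paths identify the segments through a deleted edge, and the flow on that edge is read before deletion. A call adds at most $\eta$ to the pending total, so the amortized cost is $n^{o(1)}$ per call, per change and per segment. ▪

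A link has at most $\gamma$ copies, and each copy lies in at most $L$ segments. Counting the pending flows, the unreported flows in the dynamic trees, and the unreported flow in (T1), the error in $z_e$ is at most $(\gamma L+\gamma+1)\eta/\ell_e\le\gamma^2\eta/\ell_e$. This is the accuracy assumed in Section 4.2.

## 6. CORRECTNESS AND COMPLEXITY

**Lemma 6.** *A cycle step or a good advance lowers $\Pi$ by at least $\kappa\eta$. A bad advance raises $\Pi$ by at most $\eta$.*

**Proof.** In each case the pushed flow has norm at most $\eta$. It changes $z_e$ by at most $\mu\eta d_e\le d_e/100$, and the quadratic term in Lemma 1(i) is at most $50\mu\eta^2\le\kappa\eta$.

For a circulation, the terms in $y^*$ cancel. By (T1) and (2), the change in $\Pi$ is at most $-\alpha\eta/\gamma+2\kappa\eta=-2\kappa\eta$.

For an advance, take $y$ and $D\ge0$ from Lemma 4. Since $f$ routes $r$, the change is at most

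$$\theta\,r\cdot(y-y^*)+(\alpha+2\kappa)\eta\le-\theta D+2\alpha\eta .$$

This is at most $\eta$. If the advance is good, then $C\le34\Lambda(3\gamma)^LD\le\Theta D$. In that case $\theta D\ge\eta/(2\Theta)=4\alpha\eta$, and $\Pi$ falls by at least $2\alpha\eta\ge\kappa\eta$. ▪

**Lemma 7.** *The state is always sound. The weight $Y$, the number of cycle steps and the number of advances are all at most $n^{1+o(1)}$.*

**Proof.** We use induction on the steps. Suppose that the state was sound before every step so far. Let $T_+$ count the cycle steps and good advances, and let $T_-$ count the bad advances. The potential is 0 before any link is created. By Lemmas 1, 2 and 6,

$$\frac13\sum_{\text{links}}d_e|\nabla_ey^*|-W\ \le\ \Pi\ \le\ -\frac Y2-\kappa\eta T_++\eta T_- .$$

The network has undergone at most $2\mu Y+n$ edge updates, so $J\le2\gamma(2\mu Y+n)$. Since $\eta\le\mu^{-2}$, Lemma 5 and (1) give $\eta T_-\le Y/20+n$. Combining this with Lemma 3 yields

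$$\frac{2Y}5+\kappa\eta T_++\frac13\sum_{\text{links}}d_e|\nabla_ey^*|\ \le\ 5I\Gamma n=n^{1+o(1)}. \tag{8}$$

This bounds $Y$ and $T_+$, and hence also $J$ and $T_-$. In particular $Y\le n^2<\mu^L$, so by Lemma 3 there is no hub of level $L$.

It remains to check a step that creates a tie $(u,v)$. The two nodes share a frame of scale $I$. Every link on their frame path has width at least $1/(\Lambda\Delta_I)\ge n^3/\Lambda>n^2$. By (8), applied before the step, $\nabla_ey^*=0$ on each of these links. Therefore $y_u^*=y_v^*$. ▪

The *record* of a node consists of its frames and coordinates, its classes and homes, the out-neighbors of those homes, and the number of its group. Groups are numbered so that a merger renumbers only the smaller one.

**Lemma 8.** *An active arc can be found, or shown not to exist, using $n^{o(1)}$ amortized time and oracle operations per node, per change of a record, and per active arc found.*

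**Proof.** We express the condition for an arc to be active by pairs $(R,R')$ of oracle sets. At scale $i$, a pair is indexed by:

- a frame of scale $i-1$;
- integers $\beta,\beta'$ with $\beta'\le\beta+2$;
- two classes $c,c'$;
- a prime $\pi$ among the first $\lceil5\Gamma\log n\rceil$ primes, and two residues $\nu,\nu'$ modulo $\pi$.

Number the hubs of level $\min\{c,c'\}$ by integers at most $n^2$. The set $R$ consists of the members $u$ of the frame that have $\lfloor\xi_u/\Delta_i\rfloor=\beta$ and class $c$, and that pass the following test. The home of $u$ at this level has residue $\nu$, and neither that home nor any of its out-neighbors has residue $\nu'$.

The set $R'$ is defined in the same way, using $\beta'$ and $c'$ and exchanging $\nu$ and $\nu'$. At scale $I+1$, all classes are 0, the home of a node is its group, and there are no out-neighbors.

If $u\in R$ and $v\in R'$, then $u$ and $v$ are not covered. In particular, $R$ and $R'$ are disjoint. Conversely, if $u$ and $v$ are not covered, then the at most $2\Gamma+2$ relevant differences of hub numbers are nonzero. Each has at most $2\log n$ prime factors, so some listed prime divides none of them. The active arcs are therefore exactly the arcs from $R$ to $R'$, over all pairs.

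Coordinates have absolute value $O(\Lambda\Delta_i)$, so only $O(\Lambda)$ values of $\beta$ and $\beta'$ are needed. A node lies in at most $L(\Gamma+1)$ frames per scale. Hence it lies in $n^{o(1)}$ sets, which we create on demand. When its record changes, we delete it from its old sets and insert it into its new ones.

An inserted node is *unchecked* in its set until a query from it into the opposite set returns nothing. If there is an arc from $R$ to $R'$, then the endpoint inserted later is still unchecked. It is therefore enough to query unchecked nodes. Each query either finds an active arc or clears one insertion. ▪

**Theorem 1.** *Let $G$ be a directed graph on $n$ nodes with real weights, given by a neighbor oracle. Procedure closure deterministically finds the minimal maximum-weight closed set with $n^{1+o(1)}$ oracle operations and $n^{1+o(1)}$ further time. The weights are used only in $O(n\log^2n)$ additions, subtractions and comparisons, each counted as one operation.*

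**Proof.** *Number of steps.* Lemma 7 bounds the number of cycle steps and advances. There are fewer than $n$ mergers. Rules 1, 2(b) and 3 create links, and at most $\mu Y$ links are created.

For Rule 2(a), consider the sum of the squared outdegrees in one trunk graph. A new trunk raises it by at most $2\Gamma$, and a removal does not raise it. A reversed trunk has a tail of outdegree at least $\Gamma-p$ and a head of outdegree at most $\Gamma-p-2$, so its reversal lowers the sum by at least 2. Thus each trunk graph has at most $\Gamma$ reversals per trunk created. The total number of steps is $n^{1+o(1)}$.

*Time of the steps.* Rules 1 and 3 take time $n^{o(1)}$. Rule 2 takes time $n^{o(1)}|U|$, and it either reverses at least $|U|/\Gamma$ trunks or creates at least $|U|/16$ spokes. Lemma 5 covers the advances.

*Recordings and records.* Every push has norm at most 1, so the norms sum to $n^{1+o(1)}$. A recording of link $e$ requires a movement of norm at least $\kappa w_e/400$. Hence the sum of $w_e$ over all recordings is $n^{1+o(1)}$. The same is true of the sum over all creations, removals and reversals. As $w_e\ge1/\mu$, this also bounds the number of updates to (T1)–(T3).

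An event on a home link or a link of scale 0 changes one record. An event on a level-$j$ trunk changes only the records of nodes whose home is one of its ends. There are at most $120\Gamma\mu^j=120\Gamma w_e$ such nodes. Other links do not appear in records, and mergers change $O(n\log n)$ records in total. There are thus $n^{1+o(1)}$ changes of records, and Lemma 8 applies.

*Operations on weights.* Keep the free groups in a heap ordered by $|b(Q)|$, and update $B$ at each merger. Each nonzero entry of $r$ is found by doubling and binary search, using $O(\log n)$ additions, subtractions and comparisons. By (4), the total is $O(n\log^2n)$. All numbers formed in this way are combinations of the weights with polynomially bounded integer coefficients. The sizes of all other numbers are bounded independently of the weights.

*Correctness.* At termination, every free group has weight zero. The returned set $S$ is closed, is a union of groups, and contains the group of $s$. The vector $y^*$ is constant on groups and describes a closed set, so $y^*=1$ on $S$. In particular, $t\notin S$. Both $b(S)$ and $b\cdot y^*$ equal the weight of the group of $s$, so $S$ is optimal.

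The algorithm does not depend on the choice of $y^*$. Hence $S\setminus\{s\}$ is contained in every maximum closure of the original graph. The final search takes $O(n)$ oracle operations if the unvisited nodes are kept in one set. ▪

## 7. APPLICATIONS AND SENSITIVITY ANALYSIS

### 7.1. Explicit Graphs

**Corollary 1.** *For an explicitly listed graph with real weights, a maximum closure, a minimum cut of the related closure graph, and the maximum-flow value can be found deterministically in strongly polynomial time $(n+m)^{1+o(1)}$.*

**Proof.** Replace each node by a directed cycle with one copy for each incident arc, and place its weight on one copy. A closed set contains all of a cycle or none of it, so the problem is unchanged. Every degree is now at most 3, and a query is answered by at most three membership tests. The cut and its value follow from [19]. ▪

### 7.2. Open-pit Mining with Slope Cones

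Let block $v$ have horizontal position $p_v\in\mathbb R^2$ and height $\zeta_v$. For a slope $\tau>0$, block $u$ requires the removal of block $v\ne u$ if

$$\zeta_v-\zeta_u\ge\tau\,\|p_v-p_u\|_2 .$$

The blocks need not lie on a grid.

**Corollary 2.** *For $n$ blocks with real values and one common slope $\tau$, an optimal pit can be found in expected time $n^{1+o(1)}$ on a real RAM.*

**Proof.** A set $X$ contains a successor of $u$ exactly when the block $v\in X$ that minimizes $\|p_v-p_u\|_2-\zeta_v/\tau$ is a successor. For predecessors, we minimize $\|p_v-p_u\|_2+\zeta_v/\tau$ instead. Both are planar nearest-neighbor queries with additive weights. Kaplan et al. [13] support these queries, together with insertions and deletions, in polylogarithmic amortized expected time.

We break ties by a fixed symbolic perturbation. The answers, and hence the sequence of operations, are then independent of that structure's random choices. Theorem 1 now gives the bound. ▪

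### 7.3. Sensitivity Analysis for Given Parameter Values

Suppose that the weights are $b_v(\lambda)=c_v+\lambda c'_v$ with $c'_v\ge0$. For $\lambda_1<\dots<\lambda_q$, the minimal maximum closures are nested, $S_1\subseteq\dots\subseteq S_q$ [12, Lemma 7]. They can be represented by giving each node the first index at which it appears, if any.

**Corollary 3.** *Given a neighbor oracle and the sorted values $\lambda_1,\dots,\lambda_q$, this representation can be computed with $n^{1+o(1)}\log(q+1)$ time and oracle operations.*

**Proof.** We use bisection, as in the appendix of [12]. Solve the problem for the median value, obtaining $S$. The smaller values need only the subgraph induced by $S$, and the larger values need only the subgraph induced by its complement. The same oracle serves both subgraphs, and empty subproblems are skipped. The recursion has $O(\log(q+1))$ levels, and the node sets within a level are disjoint. ▪

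## 8. CONCLUSIONS

Given a neighbor oracle, maximum closure with arbitrary real weights takes a number of operations almost linear in the number of nodes. The bound applies to every directed graph. For mining with circular cones of a common slope, it makes the expected running time almost linear in the size of the data rather than in the number of precedence relations.

Two further results of [12] are not extended here. The algorithm does not recover a maximum flow on the original arcs, and it does not compute all the breakpoints of a parametric problem. It also remains open whether the factor $n^{o(1)}$ can be made polylogarithmic.
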